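# Estimation of the tail exponent of heavy-tailed factors in high-dimensional sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $n$ copies of a vector of dimension $d=n^{\beta+o(1)}$, formed from heavy-tailed factors with unknown orthonormal loadings and independent sub-Gaussian noise of unknown law and bounded scale. The linear combinations of the factors satisfy a uniform Hall condition with tail exponent $\alpha$ and second-order parameter $\rho$. We find the minimax rate for $\alpha$, up to factors $n^{o(1)}$, for all $\beta<\max(1,4/\alpha)$, and show that consistent estimation is impossible above this threshold. With $N=nd^{-\alpha/4}$, the rate for $\alpha<4$ is the larger of $n^{-\rho/(2\rho+1)}$ and $N^{-\max\{1,\,2/(4-\alpha)\}}$. For $\alpha\ge4$ it is $n^{-\rho/(2\rho+1)}$. Estimators based on Euclidean magnitudes cannot improve on $N^{-1/2}$ by a power of $n$, and are inconsistent when $\alpha\beta>4$. The upper bounds use signed averages of Hill's estimators along a learned direction, which is found in polynomial time when $\alpha\beta<4$. For $4/\alpha<\beta<1$, statistical query algorithms need superpolynomially many queries.

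**Keywords** Tail exponent · Multivariate regular variation · Hill's estimator · High dimension · Minimax rate · Statistical queries

## 1 Introduction

The accuracy with which a tail exponent can be estimated from univariate data is well understood. Under a second-order condition with parameter $\rho$, the best rate is $n^{-\rho/(2\rho+1)}$, and the estimator of Hill (1975) attains it; see Hall and Welsh (1984), Drees (2001), Carpentier and Kim (2015), and Boucheron and Thomas (2015). For regularly varying vectors, a common practice is to apply this theory to the magnitudes of the observations. Kim and Lee (2017) argued that this wastes information, and proposed signed averages of Hill's estimators of convex combinations of the coordinates. Dematteo and Clémençon (2016) and Daouia et al. (2024) pool marginal estimators. These results concern fixed dimension, and the gain is a constant factor.

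Here we ask how much information a multivariate sample contains when the dimension grows and the heavy tails lie in an unknown subspace surrounded by light-tailed noise. The loss from using magnitudes can then be a power of $n$. At most about $N=nd^{-\alpha/4}$ extremes can be recognized from their magnitudes. For $\alpha<4$, a suitably learned linear combination reveals about $\min(n,N^{\chi})$ of them, where $\chi=\max\{2,4/(4-\alpha)\}$, and we prove that the resulting rate is optimal up to $n^{o(1)}$. For $\alpha>4$, estimation becomes possible when $n$ exceeds $d$ by a power, whereas magnitudes and statistical query algorithms need about $d^{\alpha/4}$ observations.

The closest work on latent tail exponents is Virta et al. (2024). For a fixed-dimensional invertible mixture, they give conditions under which a sufficiently accurate estimate of the unmixing matrix does not affect Hill's estimator. In part of our parameter range the loadings cannot be estimated consistently, and the univariate rate exponent is nevertheless attained. Drees and Sabourin (2021), Zhang et al. (2023) and Boulin and Bücher (2026) use principal components or factor models to estimate extremal dependence. We know of no earlier minimax rate for the present problem.

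There is also a link with sparse principal component analysis. With one factor, the transposed data matrix has a spike in a weak $\ell_\alpha$ ball, and selecting large magnitudes corresponds to the diagonal thresholding of Johnstone and Lu (2009). That method is known to be suboptimal on $\ell_q$ balls with $q<2$ (Birnbaum et al. 2013; Ma 2013). Those results concern recovery of the spike rather than its tail exponent, and do not cover $\alpha\ge2$.

Section 2 defines the estimator and states the results. Section 3 gives examples, Section 4 discusses the limitations, and Section 5 contains the proofs.

## 2 Main results

Let $U_1,\dots,U_n$ be independent copies of
$$U=BZ+W\in\mathbb R^d, \tag{1}$$
where $B$ is a $d\times m$ matrix with orthonormal columns, $1\le m\le d$, and $Z$ and $W$ are independent. The number $m$, the matrix $B$ and the laws of $Z$ and $W$ are unknown and may depend on $n$. We write $|\cdot|$ for the Euclidean norm. Fix $\rho>0$ and $K\ge2$, and assume:

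**A1** For every unit vector $c\in\mathbb R^m$ there is $C_c\in[0,K]$, with $C_c+C_{-c}\ge1/K$, such that
$$|P(c'Z>x)-C_cx^{-\alpha}|\le Kx^{-\alpha(1+\rho)},\qquad x\ge1.$$

**A2** $P(|\lambda'W|>x)\le2e^{-x^2/K}$ for all unit vectors $\lambda\in\mathbb R^d$ and all $x>0$.

**A3** $d=d_n$ and $\log d/\log n\to\beta\in(0,\infty)$.

Let $\mathcal P_n(\alpha)$ be the class of these models with exponent $\alpha>0$. Let $\mathcal G_n(\alpha)$ be the subclass with $m=1$ and $W\sim\mathrm N(0,I_d)$.

**Remark 1** A1 is a version of condition A1 of Kim and Lee (2017), imposed on all linear combinations of the factors and without smoothness of the remainder. If $Z$ is multivariate regularly varying, so is $U$, with the same exponent. The coordinates of $Z$ may be dependent, and so may those of $W$.

The quality of a unit vector $\lambda$ is measured by $q(\lambda)=|B'\lambda|$. Put $\ell=\log n$ and $M=\lceil\ell\rceil$. Take disjoint subsets $I_0,\dots,I_{M+2}$ of $\{1,\dots,n\}$, each of size $n_0=\lfloor n/(M+3)\rfloor$. The estimator has three steps and one tuning parameter, an integer $J\ge1$.

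*Step 1 (candidates).* For each $i\in I_0$, start from $\lambda_0=U_i/|U_i|$. For $j=1,\dots,M$, let $\lambda_j$ be the unit vector in the direction of
$$\sum_{l\in I_j}U_l\,\mathrm{sign}(\lambda_{j-1}'U_l)\,\mathrm I(|\lambda_{j-1}'U_l|>\ell). \tag{2}$$
In the *fast version*, $\Lambda$ is the set of all these starting points and iterates. In the *exhaustive version*, $\Lambda$ is instead a fixed $1/2$-net of the unit sphere with at most $5^d$ points.

*Step 2 (selection).* Let $\hat\lambda$ maximize $\#\{i\in I_{M+1}:|\lambda'U_i|>\ell\}$ over $\lambda\in\Lambda$.

*Step 3 (averaging).* Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered values of $|\hat\lambda'U_i|$, $i\in I_{M+2}$, and let
$$\mathrm H(k)=\frac1k\sum_{i=1}^k\log\frac{Y_{(i)}}{Y_{(k+1)}}.$$
For $g>0$, define signed weights $\varphi_i(g)$, which sum to one, by
$$\Psi_g(z)=\sum_{i=0}^{J-1}\varphi_i(g)z^i=\prod_{j=1}^{J-1}\frac{z-2^{jg}}{1-2^{jg}}.$$
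Set
$$g_1(k)=\mathrm H(k),\qquad g_{r+1}(k)=\sum_{i=0}^{J-1}\varphi_i(g_r(k))\,\mathrm H(2^ik),\quad 1\le r<J.$$
Let $\mathcal K$ be the set of powers of two in $[\ell^3,2^{-J}n_0]$. Let $\hat k$ be the largest $k\in\mathcal K$ such that $|g_J(k)-g_J(j)|\le\ell^2j^{-1/2}$ for all $j\in\mathcal K$ with $j\le k$. The estimator is $\hat\alpha_J=1/g_J(\hat k)$.

Undefined quantities are given arbitrary fixed values. The procedure does not use $\alpha$, $\rho$, $K$ or $m$, and the fast version takes $O(n^2d)$ arithmetic operations.

For $\beta<\max(1,4/\alpha)$, define
$$\tau=\begin{cases}\Big(\min\Big\{\dfrac\beta2-\dfrac1\alpha,\ \dfrac{\beta-1}{4-\alpha}\Big\}\Big)_+,&\alpha<4,\\[2mm] 0,&\alpha\ge4,\end{cases} \tag{3}$$
$$\kappa=\min\Big\{\frac\rho{2\rho+1},\frac{1-\alpha\tau}2\Big\},\qquad \kappa_J=\min\Big\{\frac\rho{2\rho+1},\frac{J(1-\alpha\tau)}{2J+\alpha}\Big\}.$$
Since
$$\beta-1-(4-\alpha)\Big(\frac\beta2-\frac1\alpha\Big)=\frac{(2-\alpha)(4-\alpha\beta)}{2\alpha},$$
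the minimum in (3) is its first entry for $\alpha\le2$ and its second for $2\le\alpha<4$. Thus $1-\alpha\tau=\min\{1,\chi(1-\alpha\beta/4)\}>0$ for $\alpha<4$, with $\chi$ as in Section 1. Also, $\kappa_J\uparrow\kappa$ as $J\to\infty$.

**Theorem 1** *Assume A3 with $\beta<\max(1,4/\alpha)$. Let $\alpha_n\to\alpha$ and $P_n\in\mathcal P_n(\alpha_n)$. Use the fast version if $\alpha\beta<4$, and the exhaustive version otherwise. Then, for every $J\ge1$ and $\varepsilon>0$,*
$$P_n\big(q(\hat\lambda)\ge n^{-\tau-\varepsilon},\ \ |\hat\alpha_J-\alpha_n|\le n^{-\kappa_J+\varepsilon}\big)\to1.$$

Call two sequences of classes *indistinguishable* if, for every sequence of tests, the sum of the two worst-case error probabilities has lower limit at least one. If their exponents differ by $\delta_n$, every estimator then errs by at least $\delta_n/2$, with probability at least $1/2-o(1)$, under some model in one of the classes. In Theorems 2–4 we assume A3 and that $K$ exceeds a constant depending only on $\alpha$ and $\rho$.

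**Theorem 2** (i) *If $\beta<\max(1,4/\alpha)$, then for every $\varepsilon>0$ there is $\delta_n\to0$, with $\delta_n\ge n^{-\kappa-\varepsilon}$, such that $\mathcal G_n(\alpha)$ and $\mathcal G_n(\alpha+\delta_n)$ are indistinguishable.*

(ii) *If in addition $\tau>0$, then for every data-dependent unit vector $\tilde\lambda$ and every $\varepsilon>0$,*
$$\inf_{P\in\mathcal G_n(\alpha)}P\big(q(\tilde\lambda)>n^{-\tau+\varepsilon}\big)\to0.$$

(iii) *If $\beta>\max(1,4/\alpha)$, then $\mathcal G_n(\alpha)$ and $\mathcal G_n(\alpha+1)$ are indistinguishable.*

Hence the minimax rate is $n^{-\kappa+o(1)}$. Knowing that there is one factor and that the noise is standard Gaussian does not improve the exponent. The next result measures the cost of reducing the data to magnitudes.

**Theorem 3** *Suppose that only $|U_1|,\dots,|U_n|$ are observed.*

(i) *If $\alpha\beta<4$, then for every $\varepsilon>0$ there is $\delta_n\to0$, with $\delta_n\ge n^{-(1-\alpha\beta/4)/2-\varepsilon}$, such that $\mathcal G_n(\alpha)$ and $\mathcal G_n(\alpha+\delta_n)$ are indistinguishable.*

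(ii) *If $\alpha\beta>4$, then $\mathcal P_n(\alpha)$ and $\mathcal P_n(\alpha+1)$ are indistinguishable.*

In particular, every estimator based on magnitudes loses a power of $n$ when $4/(2\rho+1)<\alpha\beta<4$.

A *statistical query algorithm* (Kearns 1998) chooses measurable functions $f:\mathbb R^d\to[0,1]$ adaptively, possibly at random. For each it receives $\mathrm Ef(U)$, up to an adversarial error bounded by a given tolerance. We grant the tolerance $1/n$, which is finer than the usual sampling error.

**Theorem 4** *If $\alpha\beta>4$, there is $c>0$ such that $\mathcal P_n(\alpha)$ and $\mathcal P_n(\alpha+1)$ are indistinguishable by statistical query algorithms making at most $\exp(n^c)$ queries of tolerance $1/n$.*

This includes the range $4/\alpha<\beta<1$, where the exhaustive version attains the univariate rate exponent.

**Remark 2** Iteration (2) is a thresholded power method; compare Ma (2013), and Qu et al. (2016), who also start from the rows of the data matrix. Step 3 combines the generalized jackknife (Gomes et al. 2000) with the method of Lepski (1991).

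**Remark 3** The main difficulty lies in Theorem 2(i). There the data are easily distinguished from pure noise, so the contiguity arguments used for spiked matrices (Banks et al. 2018; Perry et al. 2018) do not suffice. We instead exchange the law of one observation at a time, and bound each exchange through the overlap of two posterior draws of the loading vector. Posterior overlaps are standard in low-rank estimation (Lelarge and Miolane 2019), as is moment matching in lower bounds for functionals (Lepski et al. 1999). Theorem 4 adapts the hidden-direction construction of Diakonikolas et al. (2017); see Diakonikolas et al. (2023) for laws with infinite chi-square divergence.

## 3 Examples

The following heuristic explains (3). Suppose that a direction lets us recognize the factor values exceeding $t$. There are about $k=nt^{-\alpha}$ of them. Their signed sum (2) has signal of size $kt$ and noise of size $\sqrt{kd}$. The new direction therefore reveals the values exceeding
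$$\frac{\sqrt{kd}}{kt}=(d/n)^{1/2}\,t^{\alpha/2-1}.$$
For $2<\alpha<4$, this map has the attracting fixed point $(d/n)^{1/(4-\alpha)}$. For $\alpha\le2$, the observation with the largest factor value already gives an optimal direction. For $\alpha>4$, the fixed point is repelling, so success depends on the starting point.

The table lists some values for $\rho=1$, where the univariate exponent is $1/3$.

| $\alpha$ | $\beta$ | $\tau$ | Minimax exponent $\kappa$ | Upper bound on the exponent for magnitudes |
|---|---|---|---|---|
| 3/2 | 2 | 1/3 | 1/4 | 1/8 |
| 3 | 1 | 0 | 1/3 | 1/8 |
| 3 | 11/10 | 1/10 | 1/3 | 7/80 |
| 3 | 5/4 | 1/4 | 1/8 | 1/32 |
| 5 | 9/10 | 0 | 1/3 | inconsistent |

In the third row, every estimated direction is asymptotically orthogonal to the loading vector in the worst case. The tail exponent can still be estimated at the univariate rate, up to $n^{o(1)}$.

## 4 Conclusion and discussion

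Under A1–A3, the information that linear combinations carry beyond the magnitudes can improve the rate of convergence itself. Theorems 1 and 2 determine the best rate exponent, with changes of regime at $\alpha=2$ and $\alpha=4$.

We have not determined the factors $n^{o(1)}$ or the behavior at $\beta=\max(1,4/\alpha)$. The lower bounds use one factor, so subclasses with many factors may be easier. Theorem 4 concerns statistical queries and is not a hardness proof for all algorithms. The thresholds and sample splitting were chosen for the proofs, and we make no claim about finite-sample performance.

## 5 Proofs

Throughout, $n$ is large and "whp" means with probability tending to one. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n$, $d$, $m$ or the particular model. In Sections 5.1 and 5.2 we write $\alpha$ for $\alpha_n$ and put $\gamma=1/\alpha$. The constants are locally uniform in $\alpha$, so passing to the limit exponent changes our bounds only by factors $n^{o(1)}$.

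### 5.1 Preliminary results

Let $\lambda$ be a nonrandom unit vector with $q=q(\lambda)>0$. Write
$$\lambda'U=q\zeta+\xi,\qquad c=B'\lambda/q,\quad\zeta=c'Z,\quad\xi=\lambda'W.$$
Put $p(\lambda)=P(|\lambda'U|>\ell)$. This probability is at least $P(|\zeta|>2\ell/q)P(|\xi|\le\ell)$ and at most $P(|\zeta|>\ell/(2q))+P(|\xi|>\ell/2)$. Hence
$$C^{-1}(q/\ell)^\alpha\le p(\lambda)\le C(q/\ell)^\alpha+2e^{-\ell^2/(4K)}, \tag{4}$$
which also holds when $q=0$. The last term is smaller than every power of $1/n$.

**Lemma 1** *Suppose that $q^\alpha\ge1/n$. Let $\bar F(x)=P(|\lambda'U|>x)$, $Q(p)=\inf\{x:\bar F(x)\le p\}$, $\bar C=C_c+C_{-c}$ and $w(p)=\{p/(\bar Cq^\alpha)\}^\gamma$. There are bounded coefficients $b_j$ such that, whenever $0<w=w(p)\le1/(2\ell)$,*
$$\log Q(p)=-\log w+\sum_{j=1}^{J-1}b_jw^j+O(w^J+p^\rho).$$

*Proof* Let $x\ge\ell$. On $\{|\xi|\le x/2\}$, A1 gives
$$P(|q\zeta+\xi|>x\mid\xi)=q^\alpha\{C_c(x-\xi)^{-\alpha}+C_{-c}(x+\xi)^{-\alpha}\}+O\big((q/x)^{\alpha(1+\rho)}\big).$$
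Expand in $\xi/x$ to order $J-1$ and take expectations. By A2, the moments of $\xi$ are bounded. The event $\{|\xi|>x/2\}$ contributes $O(e^{-x^2/C})$ to the probability and to each moment, and this is $O(q^\alpha x^{-\alpha-J})$. Thus, with bounded $a_j$,
$$\bar F(x)=\bar Cq^\alpha x^{-\alpha}\Big\{1+\sum_{j=1}^{J-1}a_jx^{-j}+O\big(x^{-J}+(q/x)^{\alpha\rho}\big)\Big\}.$$
Put $h(y)=y(1+\sum_ja_jy^j)^\gamma$. For $y\le1/\ell$, the expansion reads
$$w(\bar F(1/y))=h(y)\{1+O(y^J+(qy)^{\alpha\rho})\}.$$
On a fixed neighborhood of zero, $h$ has a smooth inverse with uniformly bounded derivatives up to order $J+1$, and $\mathrm d\log h/\mathrm d\log y\in[1/2,2]$.

Take $y_\pm=h^{-1}(w)\{1\pm C(w^J+p^\rho)\}$ with $C$ large. Since $(qw)^\alpha\asymp p$, we obtain $\bar F(1/y_-)<p<\bar F(1/y_+)$. Hence $1/y_+\le Q(p)\le1/y_-$. A Taylor expansion of $\log\{h^{-1}(w)/w\}$ finishes the proof. □

**Proposition 1** *Fix $\theta<1/\alpha$. If Step 3 is applied with a nonrandom $\lambda$ satisfying $q\ge n^{-\theta}$, then whp*
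$$|g_J(\hat k)-\gamma|\le C\ell^2\big\{n_0^{-\rho/(2\rho+1)}+(n_0q^\alpha)^{-J/(2J+\alpha)}\big\}.$$

*Proof* Let $k_*$ be the largest power of two not exceeding
$$\min\{n_0^{2\rho/(2\rho+1)},\ (n_0q^\alpha)^{2J/(2J+\alpha)}\}.$$
Then $k_*\in\mathcal K$. Put $w_k=w(k/n_0)$. Uniformly in $k\le2^Jk_*$, the number $w_k$ is bounded by a negative power of $n$, and $w_k^J+(k/n_0)^\rho=O(k^{-1/2})$.

Write $Y_{(i)}=Q(V_i)$, where $V_1<\dots<V_{n_0}$ are uniform order statistics. The ratios $V_i/V_{k+1}$, $i\le k$, are distributed as an ordered uniform sample of size $k$. Apply Chebyshev's inequality and a union bound over the $O(\ell)$ powers of two in $[\ell^3,2^Jk_*]$. Whp, for all these $k$ and all $1\le j<J$, the quantities
$$\frac{n_0V_{k+1}}k-1,\qquad\frac1k\sum_{i\le k}\log\frac{V_{k+1}}{V_i}-1,\qquad\frac1k\sum_{i\le k}\Big(\frac{V_i}{V_{k+1}}\Big)^{j\gamma}-\frac1{1+j\gamma}$$
are $O(\ell k^{-1/2})$. On this event, Lemma 1 gives
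$$\mathrm H(k)=\gamma+\sum_{j=1}^{J-1}\tilde b_jw_k^j+O(\ell k^{-1/2}),\qquad\tilde b_j=-\frac{j\gamma b_j}{1+j\gamma}.$$
Since $w_{2^ik}=2^{i\gamma}w_k$, for $k\in\mathcal K$ with $k\le k_*$ and $g\in[\gamma/2,2\gamma]$,
$$\sum_i\varphi_i(g)\mathrm H(2^ik)-\gamma=\sum_{j=1}^{J-1}\tilde b_jw_k^j\Psi_g(2^{j\gamma})+O(\ell k^{-1/2})=O(w_k|g-\gamma|+\ell k^{-1/2}).$$
The last step uses $\Psi_\gamma(2^{j\gamma})=0$. By induction, $|g_r(k)-\gamma|=O(w_k^r+\ell k^{-1/2})=o(1)$ for $r\le J$. In particular, $|g_J(k)-\gamma|=O(\ell k^{-1/2})$ for all these $k$. It follows that $\hat k\ge k_*$, and so $|g_J(\hat k)-g_J(k_*)|\le\ell^2k_*^{-1/2}$. □

### 5.2 The proof of Theorem 1

**Lemma 2** *Fix $\theta<1/\alpha$. Let $\lambda^+$ result from one step (2), applied to a nonrandom $\lambda$ with $q\ge n^{-\theta}$. Then whp*
$$q(\lambda^+)\ge\ell^{-C}\min\{1,(nq^{\alpha-2}/d)^{1/2}\}.$$

*Proof* Put $s_i=\mathrm{sign}(\lambda'U_i)\mathrm I(|\lambda'U_i|>\ell)$, $S=\sum s_iU_i$ and $T=\sum s_iW_i$, with sums over the subsample used. Let $v=Bc$, $p=p(\lambda)$ and $k=n_0p$. By (4), $k\asymp n_0(q/\ell)^\alpha\to\infty$.

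Whp at least $k/2$ of the $s_i$ are nonzero, and $|\lambda'W_i|\le\ell/2$ and $|v'W_i|\le\ell/4$ for all $i$. Then $s_i\ne0$ implies $s_i\zeta_i>\ell/(2q)$, and hence $s_iv'U_i\ge\ell/(4q)$. Therefore
$$|B'S|\ge v'S\ge k\ell/(8q).$$

For every unit vector $u$, A2 gives
$$\mathrm E\,s_i^2(u'W_i)^2\le\ell^2p+\mathrm E(u'W)^2\mathrm I(|u'W|>\ell)\le2\ell^2p.$$
By the Cauchy–Schwarz inequality, $|\mathrm Es_iW_i|^2\le2\ell^2p^2$. Summing over an orthonormal basis gives $\mathrm E|s_iW_i|^2\le2\ell^2pd$. Thus $\mathrm E|T|^2\le2\ell^2(k^2+kd)$, and whp $|T|\le\ell^2(k+\sqrt{kd})$.

The component of $S$ orthogonal to the range of $B$ has length at most $|T|$. Consequently
$$q(\lambda^+)\ge\frac{|B'S|}{|B'S|+|T|}\ge\frac1{C\ell}\min\Big\{1,\frac1q\sqrt{\frac kd}\Big\}.\qquad\square$$

**Lemma 3** *Let $\Lambda$ be nonrandom and $q_*=\max_\Lambda q$. If $n_0(q_*/\ell)^\alpha/\log(n\,\#\Lambda)\to\infty$, then whp Step 2 gives $q(\hat\lambda)\ge q_*/C$.*

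*Proof* Let $p_*$ be the value of $p(\cdot)$ at a maximizer of $q$. Whp the count of that maximizer is at least $x=n_0p_*/2$. By (4), if $C$ is large, each $\lambda$ with $q(\lambda)<q_*/C$ has $p(\lambda)\le p_*/20$. By Chernoff's bound, its count reaches $x$ with probability at most $(e/10)^x$. A union bound completes the proof. □

*Proof of Theorem 1* We apply the preceding results conditionally on the subsamples already used. We may assume that $\alpha(\tau+\varepsilon)<1$.

Suppose first that $\alpha\beta<4$. Let $i\in I_0$ maximize the absolute value of the first coordinate of $Z_i$. Whp this value is at least $(n_0/\ell)^{1/\alpha}$. By independence, $W_i$ has the law of $W$. So whp its inner product with the first column of $B$ is at most $\ell$ in absolute value, and $|W_i|\le\ell\sqrt d$. The corresponding starting point therefore satisfies
$$q(\lambda_0)\ge n^{-\tau_0-o(1)},\qquad\tau_0=(\beta/2-1/\alpha)_+<1/\alpha.$$
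If $\alpha\le2$, then $\tau_0=\tau$.

If $\alpha>2$, define the continuous nondecreasing function
$$F(x)=\big\{(\beta-1)/2+(\alpha/2-1)x\big\}_+,$$
and put $\tau_{j+1}=F(\tau_j)$. Since $F(1/\alpha)=\tau_0<1/\alpha$, the sequence $\tau_j$ decreases to a fixed point of $F$. For $\alpha<4$, the only fixed point is $\tau$. For $\alpha\ge4$ and $0<x\le1/\alpha$,
$$(\beta-1)/2+(\alpha/2-2)x\le\beta/2-2/\alpha<0,$$
so $F(x)<x$ and the limit is $0=\tau$. By Lemma 2 and induction, whp $q(\lambda_j)\ge n^{-\tau_j-o(1)}$ for each fixed $j$.

In both cases, since $M\to\infty$, whp $\Lambda$ contains a vector with $q\ge n^{-\tau-\varepsilon/2}$. As $\#\Lambda\le n$, Lemma 3 gives $q(\hat\lambda)\ge n^{-\tau-\varepsilon}$ whp.

If $\alpha\beta\ge4$, then $\beta<1$. The net has $q_*\ge1/2$ and $\log\#\Lambda=O(d)$, so Lemma 3 gives $q(\hat\lambda)\ge1/C$ whp.

Since $\varepsilon$ is arbitrary, Proposition 1 yields the bound for $\hat\alpha_J$. □

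### 5.3 Gaussian mixtures and posterior overlaps

Let $\mathcal N=\mathrm N(0,I_d)$, let $G$ be a standard normal variable, and let $\|\cdot\|$ be the total variation norm of a signed measure. For unit vectors $v,\tilde v$, write $R=v'\tilde v$. Let $\pi_0$ be the uniform law on $\{\pm d^{-1/2}\}^d$. For fixed $v$ and $\tilde v\sim\pi_0$, we have $\mathrm Ee^{sR}\le e^{s^2/(2d)}$. Taking $s=\sqrt{2\theta d}\,G$ and averaging over $G$ gives
$$\int e^{\theta dR^2}\pi_0(\mathrm d\tilde v)\le(1-2\theta)^{-1/2},\qquad0\le\theta<1/2. \tag{5}$$
We also use the identity
$$\int\frac{\mathrm d\mathrm N(zv,I_d)}{\mathrm d\mathcal N}\,\frac{\mathrm d\mathrm N(\tilde z\tilde v,I_d)}{\mathrm d\mathcal N}\,\mathrm d\mathcal N=e^{z\tilde zR}. \tag{6}$$
For a law $\mu$ on $\mathbb R$ and a measure $\pi$ on the unit sphere, put $P_{\mu,\pi}=\iint\mathrm N(zv,I_d)\,\mu(\mathrm dz)\pi(\mathrm dv)$.

**Lemma 4** *Let $\pi$ have mass at most one, and let $t>0$, $L\ge1$ and $0<\eta\le1/32$ satisfy*
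$$\iint e^{dR^2/8}\,\mathrm d\pi\,\mathrm d\pi\le e^L,\qquad Lt^4\le\eta^3d.$$
*Then, for each integer $D\ge0$,*
$$\iint\sum_{j>D}\frac{(t^2|R|)^j}{j!}\,\mathrm d\pi\,\mathrm d\pi\le C_D\eta^{D+1}. \tag{7}$$
*If $\mu_0,\mu_1$ are laws on $[-t,t]$ with equal moments up to order $D$, then $\|P_{\mu_0,\pi}-P_{\mu_1,\pi}\|^2\le4C_D\eta^{D+1}$.*

*Proof* Where $t^2|R|\le\eta$, the integrand in (7) is at most $e\eta^{D+1}$. Elsewhere, $t^2|R|\le t^4R^2/\eta\le dR^2/16$ and $dR^2\ge L/\eta$. There the integrand is at most
$$e^{dR^2/16}\le e^{dR^2/8}e^{-L/(16\eta)},$$
whose integral is at most $e^{L-L/(16\eta)}\le e^{-1/(32\eta)}$. This proves (7).

By the Cauchy–Schwarz inequality in $L^2(\mathcal N)$ and (6),
$$\|P_{\mu_0,\pi}-P_{\mu_1,\pi}\|^2\le\iint\sum_{j\ge0}\Big\{\int z^j\,\mathrm d(\mu_0-\mu_1)\Big\}^2\frac{R^j}{j!}\,\mathrm d\pi\,\mathrm d\pi.$$
The moment differences vanish for $j\le D$ and are bounded by $2t^j$ otherwise. □

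The next lemma bounds what a sample reveals about the loading vector, even when the absolute values of all factors are disclosed.

**Lemma 5** *Fix finitely many numbers $z_j\ge0$ and a set $A$ of indices. Put*
$$S_2=\sum_{j\in A}z_j^2,\qquad S_4=\sum_{j\notin A}z_j^4,\qquad L=2S_2^2/d+4\ell,$$
*and suppose that $S_4\le d/4$. Let $U_j=\epsilon_jz_jv+W_j$, where $v\sim\pi_0$, the uniform signs $\epsilon_j$ and the vectors $W_j\sim\mathcal N$ are all independent. Let $\pi$ be the posterior law of $v$ given the $U_j$, and set*
$$\Gamma=\Big\{u:\int e^{d(u'\tilde v)^2/8}\pi(\mathrm d\tilde v)\le e^L\Big\}.$$
*Then $\mathrm E\pi(\Gamma^c)=P(v\notin\Gamma)\le3n^{-2}$.*

*Proof* Let $\mathcal L(\tilde v)$ be the likelihood ratio of the sample with loading $\tilde v$ against pure noise. Put $\bar{\mathcal L}=\int\mathcal L\,\mathrm d\pi_0$, so that $\mathrm d\pi=\mathcal L\,\mathrm d\pi_0/\bar{\mathcal L}$. Since $\bar{\mathcal L}$ is the marginal density of the sample with respect to pure noise, $P(\bar{\mathcal L}<n^{-2})\le n^{-2}$.

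By (6) and the inequality $\cosh x\le\min(e^{|x|},e^{x^2/2})$,
$$\mathrm E\{\mathcal L(\tilde v)\mid v\}=\prod_j\cosh(z_j^2R)\le e^{S_2|R|+S_4R^2/2}\le e^{2S_2^2/d+dR^2/4}.$$
Hence (5), with $\theta=3/8$, gives
$$\mathrm E\int e^{dR^2/8}\mathcal L(\tilde v)\,\pi_0(\mathrm d\tilde v)\le2e^{2S_2^2/d}.$$
The integral exceeds $n^2e^{2S_2^2/d}$ with probability at most $2n^{-2}$. Outside the two exceptional events, $v\in\Gamma$. □

We now construct two laws with exactly Pareto tails. Each splits into a rare part, on which the laws are close in Hellinger distance, and a bounded part, on which their moments agree.

**Lemma 6** *Fix $\alpha>0$ and an integer $D$. Let $t\to\infty$ and $\delta>0$ with $\delta\log^2t\to0$. Put $f_0(x)=\alpha x^{-\alpha-1}$ on $[1,\infty)$. There are a probability density $f_1$ on $[1,\infty)$, equal to $f_0(x)(t/x)^\delta$ for $x>2$, and decompositions $f_i=r_i+h_i$, $i=0,1$, into nonnegative functions such that:*

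(a) *$h_i$ vanishes below $t/2$, and $\int(\sqrt{h_1}-\sqrt{h_0})^2=O(\delta^2t^{-\alpha})$;*

(b) *$r_i$ vanishes above $t$, $r_i\le2f_0$, and $\int x^jr_0=\int x^jr_1$ for $0\le j\le D$.*

*Proof* Set
$$f_1(x)=f_0(x)(t/x)^\delta+\omega_1(x)\mathrm I(1\le x\le2).$$
Choose the polynomial $\omega_1$, of degree at most $\lfloor\alpha\rfloor$, so that $\int f_1=1$ and $\int_1^tx^j(f_1-f_0)=0$ for integers $1\le j\le\alpha$. This linear system has a fixed invertible Gram matrix and right-hand side $O(\delta\log^2t)$. Hence $\omega_1=O(\delta\log^2t)$ on $[1,2]$, and $f_1/f_0\to1$ uniformly on $[1,t]$.

For $0\le j\le D$, we claim that
$$e_j:=\int_1^tx^j(f_1-f_0)=O(\delta t^{j-\alpha}).$$
For $j=0$, use $e_0=-\int_t^\infty(f_1-f_0)$. For $1\le j\le\alpha$, we have $e_j=0$. For $j>\alpha$, use $\int_1^tx^{j-\alpha-1}\log(t/x)\,\mathrm dx=O(t^{j-\alpha})$ and $\log^2t=O(t^{j-\alpha})$.

Choose a polynomial $\omega_2$ of degree at most $D$ with
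$$\int_{t/2}^tx^jf_0(x)\omega_2(x/t)\,\mathrm dx=e_j,\qquad0\le j\le D.$$
After the substitution $x=ty$, this is again a fixed invertible system, so $\omega_2=O(\delta)$ on $[1/2,1]$.

On $[t/2,t]$, put $h_0=f_0/2$ and $h_1(x)=f_0(x)\{1/2+\omega_2(x/t)\}$. Put $h_i=f_i$ above $t$ and $h_i=0$ below $t/2$. Then $r_i=f_i-h_i$ is nonnegative and satisfies (b). Property (a) follows from the bound on $\omega_2$ and from $|1-(t/x)^{\delta/2}|\le\delta\log(x/t)$ for $x>t$. □

If $Z$ is symmetric and $|Z|$ has density $f_0$ or $f_1$, then A1 holds with exponent $\alpha$ or $\alpha+\delta$, respectively. Indeed, the tails are exactly Pareto beyond $2$, with constants $C_{\pm1}\to1/2$.

### 5.4 The proof of Theorem 2

We take $B=v\sim\pi_0$, $W\sim\mathcal N$ and $Z$ symmetric. To prove indistinguishability, it suffices to show that the two laws of the sample, averaged over $v$, have total variation distance tending to zero.

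*Part (i) when $\kappa=\rho/(2\rho+1)$.* This is the classical two-point argument (cf. Hall and Welsh 1984). Let $t^\alpha=\ell n^{1/(2\rho+1)}$ and $\delta=t^{-\alpha\rho}$. Compare $P(|Z|>x)=x^{-\alpha}$, $x\ge1$, with the tail that agrees with it up to $t$ and equals $t^\delta x^{-\alpha-\delta}$ beyond $t$. For $1\le x\le t$,
$$|x^{-\alpha}-t^\delta x^{-\alpha-\delta}|\le2\delta x^{-\alpha}\log(t/x)\le Cx^{-\alpha(1+\rho)},$$
and $x^\delta\to1$ uniformly. So the second law satisfies A1 with exponent $\alpha+\delta$. The squared Hellinger distance between the two laws is $O(\delta^2t^{-\alpha})=o(1/n)$, which proves this case.

*Part (i) when $\kappa<\rho/(2\rho+1)$.* Now $\tau>0$, so $\alpha<4$ and $\alpha\beta<4$. Fix $0<\varepsilon<\tau$ and put
$$t=n^{\tau-\varepsilon},\qquad\delta=\ell^{-1}(nt^{-\alpha})^{-1/2}.$$
By (3), and since $\tau\le\beta/2-1/\alpha<\beta/4$, there is $\theta>0$ such that $\eta=n^{-\theta}$ satisfies
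$$\max\{nt^{4-\alpha},\ n^{2/\alpha}t^2,\ t^4\}\le\eta^4d. \tag{8}$$
Apply Lemma 6 with $D$ so large that $\theta(D+1)\ge4$.

By (b), $h_0$ and $h_1$ have the same integral $p=O(t^{-\alpha})$. Generate the factors under hypothesis $i$ as follows. Put each index in a set $A$ independently with probability $p$. For $j\in A$, draw $|Z_j|$ from $h_i/p$. For $j\notin A$, draw it from $r_i/(1-p)$. Attach independent uniform signs, and let $\mu_i$ be the resulting law of $Z_j$ for $j\notin A$.

First replace $h_1$ by $h_0$ under hypothesis 1. By (a), the squared Hellinger distance between the laws of all latent variables, before and after this replacement, is $O(n\delta^2t^{-\alpha})=o(1)$. It remains to replace $\mu_1$ by $\mu_0$ outside $A$.

The set $A$ and the values $(|Z_j|)_{j\in A}$ now have the same law under both hypotheses. Whp all these values are at most $T=\ell n^{1/\alpha}$, and
$$\int_{t/2}^Tx^2f_0(x)\,\mathrm dx\le C\ell(t^{2-\alpha}+T^{2-\alpha}).$$
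Markov's inequality and (8) show that whp $S_2=\sum_{j\in A}Z_j^2$ satisfies $t^2S_2/d\le\eta^3$. Condition on such a realization of $A$ and $(|Z_j|)_{j\in A}$. For $L=2S_2^2/d+4\ell$, we then have
$$Lt^4/d\le2\eta^6+4\ell\eta^4\le\eta^3. \tag{9}$$

Replace $\mu_1$ by $\mu_0$ at one index outside $A$ at a time, and consider the replacement at index $l$. Each other factor outside $A$ has law $\mu_0$ or $\mu_1$. It is bounded by $t$ and, by (b), has fourth moment $O(t^{4-\alpha})$. Hence $\mathrm Ee^{Z_j^4/t^4}\le1+Ct^{-\alpha}$. For $S_4=\sum_{j\notin A,\,j\ne l}Z_j^4$, (8) gives
$$P(S_4>d/4)\le\exp\{-d/(4t^4)+Cnt^{-\alpha}\}\le n^{-2}. \tag{10}$$

Disclose $(|Z_j|,U_j)_{j\ne l}$. These variables have the same law before and after the replacement, and determine the same posterior $\pi$ for $v$. Given them, the law of $U_l$ is $P_{\mu_1,\pi}$ before the replacement and $P_{\mu_0,\pi}$ after it. Thus the replacement changes the law of the sample by at most $\mathrm E\|P_{\mu_1,\pi}-P_{\mu_0,\pi}\|$.

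When $S_4\le d/4$, take $\Gamma$ from Lemma 5. By the definition of $\Gamma$ and (9), the restriction of $\pi$ to $\Gamma$ satisfies the hypotheses of Lemma 4. Therefore
$$\mathrm E\|P_{\mu_1,\pi}-P_{\mu_0,\pi}\|\le2n^{-2}+6n^{-2}+C\eta^{(D+1)/2}=O(n^{-2}).$$
There are at most $n$ replacements, so their total cost tends to zero. Finally, $\delta=\ell^{-1}n^{-(1-\alpha\tau)/2-\alpha\varepsilon/2}$ and $\varepsilon$ is arbitrary. This proves (i).

*Part (ii).* The construction leading to (8)–(10) requires only $\tau>0$. Use it under hypothesis 0, and disclose $A$ and all $|Z_j|$. Whp (9) holds and $\sum_{j\notin A}Z_j^4\le d/4$. Apply Lemma 5 to the whole sample. Bounding the operator norm of $\int_\Gamma vv'\,\mathrm d\pi$ by its Frobenius norm, and using (7) with $D=1$, we obtain
$$\int_\Gamma(\tilde\lambda'v)^2\pi(\mathrm dv)\le\Big(\int_\Gamma\int_\Gamma R^2\,\mathrm d\pi\,\mathrm d\pi\Big)^{1/2}\le C\eta t^{-2}.$$
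Hence $P(|\tilde\lambda'v|>1/t)\le C\eta+o(1)$ on average over $v\sim\pi_0$, and so for at least one $v$.

*Part (iii).* Let $|Z|$ be standard Pareto with exponent $\alpha$ or $\alpha+1$. Choose $s$ with $1/\beta<s<\min(1,\alpha/4)$. Then $\mathrm E(\sum_jZ_j^4)^s\le n\mathrm E|Z|^{4s}=O(n)$, so $\sum_jZ_j^4=o_P(d)$. Given all $|Z_j|$, by (5) and (6), the likelihood ratio against pure noise has second moment
$$\iint\prod_j\cosh(Z_j^2R)\,\mathrm d\pi_0\,\mathrm d\pi_0\le\Big(1-\sum_jZ_j^4/d\Big)^{-1/2}=1+o_P(1).$$
Both laws of the sample therefore approach $\mathcal N^{\otimes n}$ in total variation. □

### 5.5 The proofs of Theorems 3 and 4

**Lemma 7** *Let $\alpha\beta>4$. There are $c_0>0$ and models $P_v\in\mathcal P_n(\alpha)$, indexed by unit vectors $v$, such that the law of $|U|$ does not depend on $v$ and*
$$\Big\|\int P_v\,\pi_0(\mathrm dv\mid S)-\mathcal N\Big\|=o(1/n)$$
*uniformly over sets $S$ with $\pi_0(S)\ge\exp(-n^{c_0})$.*

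*Proof* Let $\psi(x)=|x|^{-\alpha-1}$ for $|x|>1$. On $[-1,1]$, let $\psi$ be a polynomial chosen so that $\int x^j\psi=0$ for all integers $0\le j<\alpha$. For a small fixed $a>0$, the measure $\mathrm N(0,1/16)+a\psi(x)\,\mathrm dx$ is a probability law satisfying A1. Let $Z$ have this law, let $W\sim\mathrm N(0,I_d-vv'/16)$, and let $P_v$ be the law of $Zv+W$. The law of $|U|$ does not depend on $v$, by rotational invariance.

Fix $\theta\in(1/\alpha,\beta/4)$. Put $T=n^\theta$, $\psi_T=\psi\,\mathrm I_{[-T,T]}$ and $\Delta=T^{-\alpha}\log T$, so that $\Delta=o(1/n)$. Uniformly in integers $j\ge0$,
$$\Big|\int x^j\psi_T(x)\,\mathrm dx\Big|\le C\Delta T^j. \tag{11}$$
For $j<\alpha$, this follows from the vanishing moments of $\psi$. For $j\ge\alpha$, use $|x|^j\le T^{j-\alpha}|x|^\alpha$.

Let $r$ be the density of the signed measure $\psi_T*\mathrm N(0,15/16)$ with respect to $\mathrm N(0,1)$. It is bounded for each $T$. The signed measure $P_v-\mathcal N$ differs from $a\,r(v'u)\mathcal N(\mathrm du)$ by $O(T^{-\alpha})$ in total variation.

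Let $\mathrm{He}_j$ be the Hermite polynomials, with generating function $e^{sx-s^2/2}$. This generating function shows that
$$c_j:=\mathrm E\,r(G)\mathrm{He}_j(G)=\int\mathrm E(x+\mathrm iG/4)^j\,\psi_T(x)\,\mathrm dx.$$
By (11) and Minkowski's inequality,
$$|c_j|\le C\Delta\,\mathrm E(T+|G|/4)^j\le C\Delta(T+\sqrt j/4)^j.$$
Since $j^j/j!\le e^j$,
$$c_j^2/j!\le C\Delta^2\{(2T)^{2j}/j!+(e/4)^j\}.$$
Under $\mathcal N$, the mean of $\mathrm{He}_j(v'u)\mathrm{He}_l(\tilde v'u)$ is $j!R^j$ if $j=l$, and zero otherwise. For any probability measure $\pi$, it follows that
$$\int\Big\{\int r(v'u)\,\pi(\mathrm dv)\Big\}^2\mathcal N(\mathrm du)=\iint\sum_j\frac{c_j^2R^j}{j!}\,\mathrm d\pi\,\mathrm d\pi\le C\Delta^2\iint e^{4T^2|R|}\,\mathrm d\pi\,\mathrm d\pi.$$

Take $\pi=\pi_0(\cdot\mid S)$, and choose the constant in the statement to lie in $(0,\beta-4\theta)$. By (5), $\iint e^{dR^2/8}\,\mathrm d\pi\,\mathrm d\pi\le e^L$ with $L=1-2\log\pi_0(S)$, and $LT^4=o(d)$. Thus (7), with $t=2T$, $\eta=1/32$ and $D=0$, bounds the last double integral by a constant. The required total variation distance is therefore $O(\Delta)$. □

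*Proof of Theorem 3* For (i), fix $0<\varepsilon<\beta/4$. Put $t=n^{\beta/4-\varepsilon}$ and $\delta=\ell^{-1}(nt^{-\alpha})^{-1/2}$, and use Lemma 6 as in Section 5.4. Replacing $h_1$ by $h_0$ again costs $o(1)$.

The law of $|Zv+W|$ does not depend on $v$, so we may give each observation its own independent loading with law $\pi_0$. By (5), Lemma 4 applies with $\pi=\pi_0$, $L=1$ and $\eta=(t^4/d)^{1/3}$. Replacing $\mu_1$ by $\mu_0$ in all observations then costs $O(n\eta^{(D+1)/2})$, which tends to zero for large fixed $D$. Since $\varepsilon$ is arbitrary, (i) follows.

For (ii), apply Lemma 7 with $\pi_0(S)=1$ to the exponents $\alpha$ and $\alpha+1$. In both cases, the law of one magnitude is within $o(1/n)$ of its law under $\mathcal N$. □

*Proof of Theorem 4* Apply Lemma 7 to both exponents, and let $c_0$ be the smaller of the two constants it provides. For a fixed query $f$, each of the sets
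$$\Big\{v:\pm\Big(\int f\,\mathrm dP_v-\int f\,\mathrm d\mathcal N\Big)>1/n\Big\}$$
has $\pi_0$-measure below $\exp(-n^{c_0})$. Otherwise, conditioning on it would contradict the lemma.

Fix the random seed of the algorithm, and consider the queries it makes when every answer is $\int f\,\mathrm d\mathcal N$. These queries do not depend on $v$. If there are at most $\exp(n^{c_0/2})$ of them, all answers are within tolerance for $P_v$, except on a set of $\pi_0$-measure $o(1)$, uniformly in the seed.

Let the adversary give these answers whenever they are valid. Averaged over $v$ and the seed, the laws of the output under the two exponents then differ by $o(1)$ in total variation. □
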